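# Finite Online Markov Decision Processes Have Infinitely Many Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online learning in a known finite Markov decision process. Rewards and feedback are known functions of the state, the action, and an outcome that an oblivious adversary picks from a finite set. Regret is measured against the best deterministic stationary policy. With a single state this is partial monitoring, where the minimax regret after $T$ steps is of order $0$, $T^{1/2}$, $T^{2/3}$ or $T$. We show that a controlled state breaks this classification: for every integer $k\ge1$, some problem with three actions, three outcomes and bandit feedback has minimax regret $T^{(4k-1)/(6k-1)}$, up to logarithmic factors. For weakly communicating, aperiodic dynamics and arbitrary feedback, we characterize when the regret is bounded, of order $T^{1/2}$, or linear, and show that it otherwise lies between $T^{3/5}$ and $T^{2/3}$, again up to logarithms. Under an additional single-factor condition, which holds for bandit feedback with three outcomes, we determine the exponent exactly.**

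## I. Introduction

We study the online learning model of Neu, György, Szepesvári and Antos [18]. The environment has a controlled part, whose state $\mathbf x_t$ follows a known Markovian law, and an autonomous part, whose state $y_t$ may evolve arbitrarily. The learner takes an action $\mathbf a_t$ and earns $r(\mathbf x_t,\mathbf a_t,y_t)$. It knows the function $r$ but is not shown $y_t$. In a production problem, for example, $\mathbf x_t$ describes the plant and $y_t$ the prices.

Existing bounds for this model let the reward function at each step be arbitrary. With bandit feedback they give a regret of order $T^{1/2}$ when all policies mix and visit all states [18], and of order $T^{2/3}$ in the worst communicating case [8], [9]. We ask which rate belongs to a *given* kernel, reward function and feedback function. For one state and finitely many outcomes, the classification of partial monitoring games says that the exponent is $0$, $1/2$, $2/3$ or $1$ [1], [3], [13], [16].

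One might expect a controlled state to act as a switching cost and leave this list unchanged. We show that it adds the exponents
$$\alpha_k=\frac{4k-1}{6k-1}=\frac35,\ \frac7{11},\ \frac{11}{17},\ \dots$$
We write $\alpha_\infty=2/3$. For weakly communicating, aperiodic dynamics, we also give a necessary and sufficient condition for $\tilde O(T^{1/2})$ regret under any feedback, and prove that no exponent lies strictly between $1/2$ and $3/5$.

Here is the mechanism, informally. Suppose that two markets differ by $\varepsilon$ per step and that moving between them is costly. To hide the difference, the adversary adds a fluctuation common to both. If the learner can store goods, however, it can buy low and sell high. A bounded price that diffuses with variance $\theta$ per step yields a profit of about $\theta$ per step, so the adversary can only afford $\theta\approx\varepsilon$. One move then measures the difference with variance $\sqrt\theta$. Balancing the $\sqrt\theta/\varepsilon^2$ necessary moves against the loss $\varepsilon T$ gives $T^{3/5}$. Weaker forms of storage yield a profit of $\theta^k$ and lead to $\alpha_k$.

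Table I lists the closest earlier results. Other exponents are known in partial monitoring with infinitely many outcomes or with Rustichini's weaker benchmark [15], and for switching costs that vary with $T$ [9]. Our problems are finite, do not depend on $T$, and use the ordinary benchmark. Recent optimal bounds for adversarial MDPs [14], [17] concern episodic problems with unknown transitions and do not address this question.

| paper | dynamics | feedback | regret, up to logarithms |
|---|---|---|---|
| [11] | uniformly mixing | full | at most $T^{1/2}$ |
| [18] | uniformly mixing, all states visited | bandit | at most $T^{1/2}$ |
| [9], [10] | deterministic | bandit | $T^{2/3}$ in the worst case |
| [7] | communicating, with a self-loop | full | at most $T^{1/2}$ |
| [8] | communicating, with a self-loop | bandit | at most $T^{2/3}$ |
| [3], [16] | one state | any | four rates |
| this paper | weakly communicating, aperiodic | any | infinitely many rates |

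TABLE I. Results for known dynamics without resets.

Our algorithm takes its outer structure from Neighborhood Watch [13] and the fixed-point reduction of [4]. It also uses blocks [2], log-barrier updates [12], and the delayed estimates of [18]. A $T^{1/2}$ bound despite switching costs has been obtained for two-action apple tasting [6]. Our lower bound builds on the random walks of [5], [9], which must be redesigned because a learner with storage can exploit them. The integer $k$ comes from the expansion behind sensitive discount optimality [21].

Sections II and III give the problem and the assumptions. Section IV presents the algorithm and the results, and Section V the proofs.

## II. Notation and Problem Definition

A *problem* consists of finite sets $\mathcal X,\mathcal A,\mathcal Y$ of states, actions and outcomes, a kernel $P(x'|x,a)$, an initial state, a reward function $r:\mathcal X\times\mathcal A\times\mathcal Y\to[0,1]$, and a feedback function $f$ on the same domain. The learner knows all of these, and the horizon $T$.

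Functions on $\mathcal Y$ are treated as vectors. For such a function $w$ and a set $B$ of time steps, let $w[B]=\sum_{t\in B}w(y_t)$. For a power series, $\|\cdot\|$ is the sum of the absolute values of its coefficients. The letters $c,C$ denote positive constants that depend only on the problem and may change between occurrences. We always take $T$ sufficiently large.

### A. Online learning in MDPs

The sequence $y_1,\dots,y_T$ is fixed in advance. At step $t$ the learner sees $\mathbf x_t$, chooses $\mathbf a_t$, and observes $f(\mathbf x_t,\mathbf a_t,y_t)$. The next state is drawn from $P(\cdot|\mathbf x_t,\mathbf a_t)$. *Bandit feedback* means $f=r$. The regret is
$$R_T=\max_\pi\mathbb E\sum_{t=1}^Tr(\mathbf x^\pi_t,\mathbf a^\pi_t,y_t)-\mathbb E\sum_{t=1}^Tr(\mathbf x_t,\mathbf a_t,y_t),$$
where $\pi$ ranges over deterministic stationary policies, each run from the initial state. The minimax regret $R_T^*$ is the infimum over learners of the maximum of $R_T$ over outcome sequences.

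## III. Assumptions on the Transition Probability Kernel

From now on, a policy is a stationary, possibly randomized, policy.

**Assumption A1 (weak communication):** There is a set $\mathcal X_0$, closed under all actions, in which every state can be reached from every other. The remaining states are transient under every policy.

**Assumption A2 (aperiodicity):** Every recurrent class of every deterministic policy is aperiodic.

Both follow from the uniform mixing condition of [11], [18], but they also allow policies with several recurrent classes. The kernel is *unichain* if every policy has just one.

Under A1, no choice of actions keeps the process in a subset of $\mathcal X\setminus\mathcal X_0$. Hence any learner spends at most $C$ steps there in expectation. A recurrent class of a randomized policy contains one of a deterministic policy, so A2 extends to all policies.

By A1, a policy with a given recurrent class can be redefined outside that class, using deterministic actions, so that the class is its only one. We call the result a *completion*. By A2, its state-action distribution converges geometrically from every initial state.

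## IV. Learning in Online MDPs under Partial Feedback

### A. Preliminaries

Let $\mathcal M$ be the polytope of distributions $\mu$ on $\mathcal X\times\mathcal A$ with
$$\sum_a\mu(x',a)=\sum_{x,a}\mu(x,a)P(x'|x,a)\quad\text{for all }x'.$$
Put $v^\mu=\sum_{x,a}\mu(x,a)r(x,a,\cdot)$ and $\mathcal K=\{v^\mu:\mu\in\mathcal M\}$. Let $\mathcal V$ be the vertex set of the polyhedron $\mathcal K-\mathbb R_+^{\mathcal Y}$. Two vertices $v,v'$ are *neighbors* if an edge joins them. Equivalently, the segment $[v,v']$ is the set of maximizers of $\langle\cdot,p\rangle$ over $\mathcal K$ for some strictly positive distribution $p$.

Each $v\in\mathcal V$ equals $v^\mu$ for an extreme point $\mu$ of $\mathcal M$. The support of $\mu$ contains a recurrent class of a deterministic policy, and by extremality $\mu$ is the stationary distribution of that class. We denote a completion of this policy by $\pi_v$.

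Fix neighbors $v,v'$ and let $d=v'-v$. Let $E$ be the union of the supports of all $\mu$ with $v^\mu\in[v,v']$. By convexity, $E$ is itself the support of a stationary distribution. It therefore splits into closed irreducible sets $E_1,\dots,E_m$ of state-action pairs, no two of which share a state. We call them the *components* of the pair.

Let $\pi_l$ be a completion of the policy that is uniform over the actions allowed by $E_l$, and let $\mu_l$ be its stationary distribution. For $(x,a)\in E_l$, the *discounted advantage* under $\pi_l$ is
$$G_z(x,a)=\sum_{t\ge0}z^t\Big(\mathbb E[r(\mathbf x_t,\mathbf a_t,\cdot)\,|\,\mathbf x_0=x,\mathbf a_0=a]-\mathbb E[r(\mathbf x_t,\mathbf a_t,\cdot)\,|\,\mathbf x_0=x]\Big).$$
This series takes values in $\mathbb R^{\mathcal Y}$ and has radius of convergence greater than one.

For a nonempty set $S$ of state-action pairs, let $\mathcal O(S)$ be the span of the functions $y\mapsto\mathbb I\{f(x,a,y)=s\}$, over $(x,a)\in S$ and feedback values $s$. It contains the constants.

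**Definition 1:** A pair of neighbors is *globally observable* if $d\in\mathcal O(\mathcal X_0\times\mathcal A)$. It is *locally observable* if $d\in\mathcal O(E_l)$ for a single component $E_l$.

**Definition 2:** A pair that is not locally observable is *single-factor* if every component $E_l$ has a *factor* $q_l\in\mathcal O(E_l)$ such that $r(x,a,\cdot)\in\operatorname{span}\{1,q_l\}$ on $E_l$. In that case write
$$G_z(x,a)=\rho_{x,a}(z)\,q_l+\rho^0_{x,a}(z)\,1,$$
with $\rho_{x,a}=0$ if $q_l$ is constant. The *order* $k_l$ is the smallest multiplicity of $z=1$ as a zero of $\rho_{x,a}$, over $(x,a)\in E_l$. It is infinite if all these functions vanish identically. The *index* of the pair is the least $k\ge1$ such that
$$d\in\mathcal O(E_l)+\operatorname{span}\{q_j:k_j\le k\}\quad\text{for some }l,\tag{1}$$
and is infinite if there is no such $k$.

### B. The algorithm

The algorithm works in blocks of $L$ steps and compares neighbors using routines of the following kind.

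**Definition 3:** Let $1\le n\le L$ and $\beta\ge1$. An *$(L,n,\beta)$-routine* for $(v,v')$ plays one block $B$ and outputs $\mathbf Z\in[-1,1]$. For some fixed $\lambda\in[1/\beta,1]$ and $w\in[v,v']$, every initial state and all outcomes, it satisfies
$$\big|\mathbb E\mathbf Z-\lambda\,d[B]/L\big|\le\beta/L,\tag{2}$$
$$\mathbb E[\text{reward in }B]\ge w[B]+(n/\beta)\,\mathbb E\mathbf Z^2-\beta.\tag{3}$$

By (3), outcomes that make the estimate noisy also increase the reward. A routine remains valid if $n$ is decreased or $\beta$ is increased. Negating its output gives a routine for $(v',v)$.

> **Algorithm 1**
>
> Take a routine for every ordered pair $e=(v,v')$ of neighbors. Write its vector $w$ as a convex combination of $v$ and $v'$, with weights $a_e(\cdot)$. Set $Q_e=1$ and $\gamma=1/(2|\mathcal V|)$, and choose $\eta\in(0,1/2]$. In each block:
>
> 1. Find the stationary distribution $\sigma$ of the continuous-time chain on $\mathcal V$ with rates $Q_e$. For $e=(v,v')$, put $F_e=\sigma(v)Q_e$.
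> 2. Run routine $e$ with probability $\gamma F_e$, or follow $\pi_v$ with probability $\sigma(v)-\gamma\sum_eF_ea_e(v)$.
> 3. If routine $e$ was run, replace $1/Q_e$ by $(1-\eta\mathbf Z)/Q_e$, truncated to $[1,T]$.

### C. Main results

**Theorem 1 (Arbitrary feedback):** Let A1 and A2 hold.

(a) If $|\mathcal V|=1$, then $R^*_T\le C$.

(b) If $|\mathcal V|\ge2$ and all pairs of neighbors are locally observable, then $c\sqrt T\le R_T^*\le C\sqrt{T\ln T}$.

(c) If all pairs are globally observable but some pair is not locally observable, then
$$c\,T^{3/5}/\ln^3T\le R_T^*\le C\,T^{2/3}\ln^4T.$$
If, moreover, the kernel is unichain or $|\mathcal Y|=2$, then $R_T^*\ge c\,T^{2/3}/\ln^3T$.

(d) If some pair is not globally observable, then $R_T^*\ge cT$.

**Theorem 2 (The exact exponent):** In case (c) of Theorem 1, suppose that every pair that is not locally observable is single-factor. Let $k\in\{1,2,\dots,\infty\}$ be the largest of their indices. Then
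$$c\,T^{\alpha_k}/\ln^3T\le R_T^*\le C\,T^{\alpha_k}\ln^{10}T.$$

**Theorem 3 (Bandit feedback with three outcomes):** Consider problems that satisfy A1 and A2 and have bandit feedback and $|\mathcal Y|=3$. Up to logarithmic factors, $R_T^*$ is bounded, of order $T^{1/2}$, or of order $T^{\alpha_k}$ for some $k\in\{1,2,\dots,\infty\}$. Every such $k$ occurs. For finite $k$, a communicating problem with three actions and $2^{k+2}$ states suffices.

### D. Discussion and future work

*a) Unichain problems:* By Theorem 1, the new rates require at least three outcomes and a policy with several recurrent classes. In a unichain problem every pair has one component. With bandit feedback that component observes both $v$ and $v'$, so A1 and A2 give regret $O(\sqrt{T\ln T})$. Taking $\mathcal Y=\{0,1\}^{\mathcal X\times\mathcal A}$ and randomly rounding the observed rewards covers arbitrary rewards in $[0,1]$. This recovers the rate of [18] without a lower bound on stationary probabilities, although without explicit constants.

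*b) Tuning and complexity:* Our results concern the dependence on $T$. The set $\mathcal V$, and hence the constants and the running time, can be exponential in $|\mathcal X|$. We have not optimized the logarithms.

*c) What remains open:* We do not determine the exponent in case (c) without the single-factor condition, and further exponents may occur there. Periodic kernels, kernels that violate A1, and randomized comparison policies with arbitrarily slow mixing are also not covered.

## V. Proofs

We first derive the theorems from three propositions and then prove the propositions.

### A. Proofs of the theorems

**Proposition 1:** If every pair of neighbors has an $(L,n,\beta)$-routine, with $L\le T$, then Algorithm 1 with a suitable $\eta$ has
$$R_T\le C\big(\beta^3L^2\ln T/n+\beta^2T/L\big).$$

**Proposition 2:** Let $L\le T$.

(a) A globally observable pair has an $(L,1,C\ln T)$-routine.

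(b) A locally observable pair has an $(L,L,C)$-routine.

(c) A single-factor pair of index at most $k<\infty$ has an $(L,n,C\ln^3T)$-routine whenever $n\ge C\ln T$ is a power of two and $L=n^{2k}$.

**Proposition 3:** Fix a pair of neighbors.

(a) $R^*_T\ge c\sqrt T$.

(b) If the pair is not globally observable, then $R^*_T\ge cT$.

(c) Let $u_1,\dots,u_m$ satisfy $u_l\perp\mathcal O(E_l)$ and $\langle u_l,d\rangle=1$. Let $k\in\{1,2,\dots,\infty\}$. If $\langle G_z(x,a),u_l-u_1\rangle$ vanishes at $z=1$ with multiplicity at least $k$, for all $(x,a)\in E$ and all $l$, then $R^*_T\ge c\,T^{\alpha_k}/\ln^3T$.

*Proof of Theorem 1:* By A2, the state-action distribution of each deterministic policy converges geometrically to a point of $\mathcal M$. Thus the policy earns
$$\sum_{t=1}^Tw(y_t)+O(1)\quad\text{for some }w\in\mathcal K,\tag{4}$$
and $w=v$ for $\pi_v$. In case (a), the single vertex dominates $\mathcal K$ coordinatewise, so it suffices to follow its policy.

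For the upper bounds in (b) and (c), apply Propositions 1 and 2 with $L=\lceil\sqrt{T/\ln T}\rceil$ and $L=\lceil T^{1/3}\rceil$, respectively. The lower bounds in (b) and (d) follow from Proposition 3.

In case (c), take a pair that is not locally observable. Vectors $u_l$ as in Proposition 3(c) exist. Their differences are orthogonal to $d$, so by Lemma 1(c) below we may take $k=1$. If the kernel is unichain, then $m=1$. If $|\mathcal Y|=2$, then all $u_l$ coincide. In either case we may take $k=\infty$. ∎

*Proof of Theorem 2:* For $k=\infty$, the upper bound is in Theorem 1. Otherwise use Propositions 1 and 2, with $n$ the largest power of two not exceeding $T^{1/(6k-1)}$ and $L=n^{2k}$. Both $L^2/n$ and $T/L$ are then of order $T^{\alpha_k}$.

For the lower bound, take a pair of index $k$. By Lemma 1(c), all its orders are at least one. By the definition of the index, for each $l$ there is a vector $u_l$ with $\langle u_l,d\rangle=1$ that is orthogonal to $\mathcal O(E_l)$ and to every $q_j$ with $k_j<k$. On $E_j$ we have
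$$\langle G_z(x,a),u_l-u_1\rangle=\rho_{x,a}(z)\langle q_j,u_l-u_1\rangle.$$
This is identically zero if $k_j<k$, and vanishes with multiplicity at least $k$ otherwise. Proposition 3(c) applies. ∎

*Proof of Theorem 3:* With bandit feedback, $r(x,a,\cdot)\in\mathcal O(S)$ for $(x,a)\in S$. Hence all pairs are globally observable. If a pair is not locally observable, each $\mathcal O(E_l)$ is a proper subspace of $\mathbb R^3$ containing the constants, so the pair is single-factor. Theorems 1 and 2 give the list of rates.

To realize a finite $k$, let $\mathcal Y=\{1,2,3\}$ and $\mathcal A=\{0,1,\text{move}\}$. A state consists of a market $l\in\{1,2\}$ and bits $b=(b_0,\dots,b_k)$. At each step, $b_j$ moves to position $j+1$, the last bit is dropped, and a new bit $b_0$ is drawn.

- An action $a\in\{0,1\}$ keeps $l$ and makes the new bit equal to $a$ with probability $3/4$. Its reward is
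$$\mathbb I\{y=l\}\big(\tfrac12+H(b)\big),\qquad H(b)=2^{-k-1}\sum_{j=0}^k(-1)^j\binom kjb_j\in[-\tfrac14,\tfrac14].$$
- The action "move" draws $l$ and the new bit independently and uniformly. Its reward is zero.

The kernel is communicating. Under any policy, every state leads to a state with all bits zero, which has a self-loop. So A1 and A2 hold.

Under any $\mu\in\mathcal M$ all bits have the same mean, so $H$ has mean zero. Therefore $v^\mu\ge0$, $v^\mu(3)=0$, and
$$v^\mu(1)+v^\mu(2)\le\tfrac12-\tfrac14\,\mu(\text{move}).$$
With $q_l=\mathbb I\{y=l\}$, it follows that $\mathcal V=\{q_1/2,q_2/2\}$. The components are the two markets with actions $\{0,1\}$, and $\mathcal O(E_l)=\operatorname{span}\{1,q_l\}$ does not contain $d=(q_2-q_1)/2$.

Under $\pi_l$, conditioning on the first action shifts the mean of $b_j$ at time $j+1$ by $\pm1/4$. Thus
$$G_z(x,a)=\pm2^{-k-3}z(1-z)^kq_l,$$
and the index is $k$. Replacing $H$ by zero gives index $\infty$. ∎

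### B. General tools

**Lemma 1:** (a) The graph of neighbors is connected. There is $C_0\ge1$ such that, for all $w\in\mathcal K$, $v\in\mathcal V$ and $p\ge0$,
$$\langle w-v,p\rangle\le C_0\sum_{v'\text{ neighbor of }v}\langle v'-v,p\rangle_+.$$

(b) Let $p$ be a strictly positive distribution whose maximizers form $[v,v']$. There is $h:\mathcal X\to\mathbb R$ such that
$$\langle v-r(x,a,\cdot),p\rangle+h(x)-\sum_{x'}P(x'|x,a)h(x')$$
is zero on $E$ and positive outside $E$. In particular, every $\mu\in\mathcal M$ supported on $E$ has $v^\mu\in[v,v']$.

(c) $G_1(x,a)$ is a multiple of $d$ for every $(x,a)\in E$. For a single-factor pair, $\rho_{x,a}(1)=\rho^0_{x,a}(1)=0$.

*Proof:* The graph of a pointed polyhedron is connected, and the polyhedron lies in the cone spanned by the edges at any vertex [20]. Here the unbounded edges have nonpositive directions. This proves the inequality in (a) for the finitely many vertices $w$ of $\mathcal K$, and hence for all $w$.

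Part (b) is strict complementary slackness [20] for the linear program $\max_{\mu\in\mathcal M}\langle v^\mu,p\rangle$.

For (c), let $\xi_t$ be the difference of the two laws of $(\mathbf x_t,\mathbf a_t)$ in the definition of $G_z(x,a)$. Then
$$\sum_{a'}\xi_0(x',a')=0,\qquad\sum_{a'}\xi_{t+1}(x',a')=\sum_{x'',a''}\xi_t(x'',a'')P(x'|x'',a'').\tag{5}$$
So $\mu_l+\delta\sum_t\xi_t$ belongs to $\mathcal M$ and is supported on $E_l$, for small $\delta$. By (b), $G_1(x,a)$ is a multiple of $d$. For a single-factor pair it also lies in $\mathcal O(E_l)$, which does not contain $d$. Hence it is zero. ∎

Call the policies $\pi_v$, the policies $\pi_l$ of all pairs, and the uniform policy *basic*. There are finitely many, and each mixes geometrically.

**Lemma 2:** Suppose that during a block the learner follows basic policies, chosen adaptively, with at most $s$ changes. Let $\mathbf v_t$ be the vector $v^\mu$ of the policy in use at step $t$. Then the expected reward differs from $\mathbb E\sum_t\mathbf v_t(y_t)$ by at most $C(s+1)$.

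*Proof:* For a basic policy $\pi$ with stationary distribution $\mu$, let $h^\pi_t(x)$ be its expected reward from state $x$ over the steps $t,\dots,L$, minus $\sum_{t'=t}^Lv^\mu(y_{t'})$. Geometric mixing gives $|h_t^\pi|\le C$. If $\pi$ is used at step $t$, the reward minus $\mathbf v_t(y_t)$ has the same conditional mean as $h^\pi_t(\mathbf x_t)-h^\pi_{t+1}(\mathbf x_{t+1})$. These terms telescope between changes. ∎

We estimate observable functions by importance weighting. If a basic policy has stationary distribution $\mu$ with support $S$, any $w\in\mathcal O(S)$ can be written as
$$w(y)=\sum_{(x,a)\in S}\Psi_w(x,a,f(x,a,y)).$$
Let $\hat{\mathbf w}_t$ be the observed value of $\Psi_w$ divided by $\mu(\mathbf x_t,\mathbf a_t)$, or zero outside $S$. This estimate is bounded. While the policy is followed, its bias decays geometrically, and a sum of $\ell$ consecutive estimates has variance at most $C\ell$.

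We fix $N=\lceil C\ln T\rceil$ large enough that all mixing errors below are at most $T^{-3}$ after $N$ steps.

### C. Proof of Proposition 1

The flow $F$ is balanced at each vertex $v$, and the outflow there is at most $|\mathcal V|\sigma(v)$. So the probabilities in step 2 are nonnegative, and they sum to one. Writing $d_e=v'-v$, balance also gives $\sum_eF_ed_e=0$.

Let $\mathbb E_e$ denote expectation given the past and given that routine $e$ is run. Let $S_e=\mathbb E\sum_BF_e\,\mathbb E_e\mathbf Z^2$, where the sum is over the complete blocks. By (3) and Lemma 2, the expected reward is at least
$$\mathbb E\sum_B\sum_v\sigma(v)\,v[B]+\frac{\gamma n}\beta\sum_eS_e-\frac{C\beta T}L.\tag{6}$$

Fix $e=(v,v')$ and $u\in[1/T,1]$, and consider the potential $u/Q_e+\ln Q_e$. It is convex in $1/Q_e$ with minimum at $Q_e=u$, so truncation does not increase it. It starts within $\ln T$ of its minimum. An update increases it by at most
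$$-\eta\mathbf Z\,u/Q_e-\ln(1-\eta\mathbf Z)\le-\eta\mathbf Z\,(u/Q_e-1)+\eta^2\mathbf Z^2.$$
Multiplying by the update probability $\gamma F_e$ and summing gives
$$\mathbb E\sum_B(u\sigma(v)-F_e)\,\mathbb E_e\mathbf Z\le\frac{\ln T}{\gamma\eta}+\eta S_e.$$

Put $g_e=\mathbb E\sum_B\sigma(v)\,d_e[B]$. Take $u=1$ if $g_e>0$, and $u=1/T$ otherwise, so that $ug_e\ge(g_e)_+-1$. By (2),
$$(g_e)_+-\mathbb E\sum_BF_e\,d_e[B]\le1+\beta L\Big(\frac{\ln T}{\gamma\eta}+\eta S_e\Big)+\frac{\beta^2T}L.\tag{7}$$
The second term on the left disappears when we sum over $e$.

For each $v$, apply Lemma 1(a) to the vector $p(y)=\mathbb E\sum_B\sigma(v)\,|\{t\in B:y_t=y\}|$. Together with (4), this shows that every comparison policy exceeds the first term of (6) by at most $C_0\sum_e(g_e)_++L+C$.

Finally, choose $\eta=\gamma n/(C_0\beta^2L)$. The terms $S_e$ from (7) then cancel against those in (6), and the claimed bound remains. ∎

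### D. Proof of Proposition 2

Number the steps of the block $1,\dots,L$.

*Proof of part (a):* Draw $t$ uniformly from the block. Follow $\pi_v$, except that the uniform policy is used at $t$ and during the preceding $N$ steps. Output $c\hat{\mathbf d}_t$ if $t>N$, and zero otherwise. Then (2) holds with error $CN/L$, and the expected reward is at least $v[B]-CN$. Since $\mathbf Z^2\le1$, (3) follows. ∎

The other parts need ways to earn the quadratic term in (3). The first follows a trend with a single change of policy, even if observations cease after the change.

**Lemma 3 (Ramp):** Let $I$ be an interval of $\ell$ steps. Suppose that, while following $\pi_l$, the learner obtains a number $\boldsymbol\psi_t\in[-1,1]$ after each step $t\in I$. Let $\bar\psi_t$ be its mean when $\pi_l$ is kept throughout. With at most one change between $\pi_l$ and $\pi_{v'}$ inside $I$, the learner can follow $\pi_{v'}$ at each $t\in I$ with probability
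$$\frac14+\frac1{4\ell}\sum_{s\in I,\,s<t}\bar\psi_s.$$

*Proof:* Draw $\mathbf U$ uniformly from $[0,1]$ and toss a fair coin. On heads, change from $\pi_l$ to $\pi_{v'}$ as soon as $\frac1{2\ell}\sum_{s<t}(1+\boldsymbol\psi_s)$ reaches $\mathbf U$. This sum is nondecreasing and stays in $[0,1]$. By coupling with the run that keeps $\pi_l$, its mean is the probability of having changed.

On tails, follow $\pi_{v'}$ while $\mathbf U\le\frac12-\frac1{2\ell}|\{s\in I:s<t\}|$, and $\pi_l$ afterwards. Averaging the two cases gives the claim. ∎

Whenever we use Lemma 3, we first exchange $v$ and $v'$ if necessary, so that $v'-v^{\mu_l}=\omega d$ with $\omega\in[1/2,1]$.

*Proof of part (b):* Let $d\in\mathcal O(E_l)$, and choose $c\le1$ with $|c\hat{\mathbf d}_t|\le1$. With probability $1/2$, follow $\pi_l$ and output $\frac cL\sum_t\hat{\mathbf d}_t$. Otherwise, run the ramp on the whole block with $\boldsymbol\psi_t=c\hat{\mathbf d}_t$, and output zero.

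Condition (2) holds with error $C/L$, and $\mathbb E\mathbf Z^2\le d[B]^2/L^2+C/L$. By Lemmas 2 and 3, the expected reward is at least
$$w[B]+\frac{c\omega}{8L}\sum_{s<t}d(y_s)d(y_t)-C\ \ge\ w[B]+\frac c{32L}d[B]^2-C',$$
where $w=v^{\mu_l}+\omega d/8$. This gives (3). ∎

The second source of profit uses the state. For a function $w$ on $\mathcal Y$, put $w_t=w(y_t)$ if $N<t\le L$, and $w_t=0$ for all other integers $t$. Estimates are likewise set to zero outside this range.

**Lemma 4 (Storage):** Let $E_l$ be a component of a single-factor pair, with factor $q$ and order $j\le k$, and let $L=n^{2k}$. Let $\kappa(z)=\sum_\tau\kappa_\tau z^\tau$ be a polynomial with
$$\kappa(1)=0,\qquad\deg\kappa\le Cn,\qquad\|(1-z)\kappa\|\le C.\tag{8}$$
From any state, the learner can play the block with expected reward at least
$$v^{\mu_l}[B]+c\sum_\tau\kappa_\tau\Gamma(\tau)-CN,\qquad\text{where }\Gamma(\tau)=\frac1L\sum_tq_tq_{t-\tau}.$$

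*Proof:* Take $(x,a)$ attaining the order, and drop these subscripts from $\rho$ and $\rho^0$. Then $\rho=(1-z)^jg$, where $j\ge1$ and $g(1)\ne0$.

*The filter.* Put $\theta=n^{-2}$ and
$$b=\frac{1-\theta}{1-(1-\theta)z},\qquad\phi=\frac{z^N}{g(1)}\cdot\frac\kappa{1-z}\cdot b^{j-1}.$$
By (8), $\|\kappa/(1-z)\|\le Cn^2$. Also $\|b\|\le n^2$, so $\|\phi\|\le CL$.

Let $K=(1-z)b=1-\theta/(1-(1-\theta)z)$. Then $\|K\|\le2$ and $\|(1-z)(K-1)\|=2\theta$. It follows that $\|\kappa K-\kappa\|\le C$, and hence $\|\kappa K^{j-1}-\kappa\|\le C$. Moreover, $z^Ng/g(1)-1$ is $1-z$ times a series of norm at most $CN$. Since $\rho\phi=(z^Ng/g(1))\,\kappa K^{j-1}$, condition (8) gives
$$\|\rho\phi-\kappa\|\le CN.\tag{9}$$

*The policy.* Let $\xi_\tau$ be as in (5), and set
$$\mathbf u_t=\frac cL\sum_\tau\phi_\tau\hat{\mathbf q}_{t-\tau},\qquad\boldsymbol\nu_t=\mu_l+\s\hspace{0pt}um_{\tau\ge0}\mathbf u_{t-\tau}\,\xi_\tau.$$
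Here $\hat{\mathbf q}_t$ uses $\boldsymbol\nu_t$ in place of $\mu_l$ as its denominator. The signed measures $\xi_\tau$ are supported on $E_l$ and have summable norms. For small $c$, induction on $t$ shows that the estimates are bounded and that $\mu_l/2\le\boldsymbol\nu_t\le3\mu_l/2$.

In the states of $E_l$, choose actions with probabilities proportional to $\boldsymbol\nu_t(x,\cdot)$. Elsewhere follow $\pi_l$. These policies are at least $\pi_l/3$, and some power of the transition matrix of $\pi_l$ has a positive column. Hence products of their transition matrices forget the initial state at a uniform geometric rate.

By (5), one transition from $\boldsymbol\nu_t$ produces the state marginal of $\boldsymbol\nu_{t+1}$. Because of the factor $z^N$, the measures $\boldsymbol\nu_{t-N+1},\dots,\boldsymbol\nu_t$ are determined by the history up to step $t-N$. For $t>N$, the law of $(\mathbf x_t,\mathbf a_t)$ given that history is therefore within $T^{-3}$ of $\boldsymbol\nu_t$. In particular, $\mathbb E\hat{\mathbf q}_t=q_t+O(T^{-3})$.

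*The reward.* Note that $\mathbf u_t=0$ for $t\le N$. Up to $O(N)$, the expected reward equals
$$v^{\mu_l}[B]+\mathbb E\sum_{t\le L}\sum_\tau\mathbf u_{t-\tau}\big(\rho_\tau q_t+\rho^0_\tau\big).$$
Since $\rho^0(1)=0$, the terms involving $\rho^0$ telescope to $O(1)$. The remaining terms have mean $c\sum_\tau(\rho\phi)_\tau\Gamma(\tau)+O(1)$. As $\Gamma$ is bounded, (9) finishes the proof. ∎

*Proof of part (c):* By (1), after rescaling and relabeling, $d=o+q^1+\dots+q^J$. Here $o\in\mathcal O(E_l)$, and each $q^j$ is the factor of a component of order at most $k$. Write $n=2^D$, where $n\ge N$, and put $\Lambda=(J+1)(n+N)$.

Draw an offset $\mathbf s$ uniformly from the $L'=L+\Lambda-1$ integers $1-\Lambda,\dots,L-1$. Split the steps $\mathbf s+1,\dots,\mathbf s+\Lambda$ into $J+1$ slots of equal length. Let $I_1,\dots,I_J,I$ be the last $n$ steps of the respective slots. Steps outside the block are skipped. Each step of the block occupies each relative position with probability exactly $1/L'$.

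For an interval $I'$, write $w(I')=\sum_{t\in I'}w_t$. For $t\in I$, define
$$e^j_t=q^j(I_j)/n-q^j_t,\qquad e_t=\sum_je^j_t.$$
Let $V_i(w)$ be the sum of $w(I')^2$ over the dyadic subintervals $I'$ of $I$ that have length $2^i$. Finally, put
$$A_1=\frac1n\,\mathbb E\,V_D(d),\qquad A_2=\frac1n\sum_{i=0}^D\mathbb E\,V_i(e).$$

The routine is a random choice among three procedures. By Lemma 2 and the uniform offset, the expected reward of each will be $w[B]$, for a fixed $w\in[v,v']$, plus a term that we call its *bonus*. Only the first procedure has a nonzero output.

*1) The probe.* In slot $j\le J$, follow the policy of the component of $q^j$, and let $\bar{\mathbf q}^j$ be the average of the estimates of $q^j$ over $I_j$. In the last slot, follow $\pi_l$ and form $\bar{\mathbf o}$ on $I$ in the same way. Outside the slots, follow $\pi_v$. Output $\mathbf Z=c(\bar{\mathbf o}+\sum_j\bar{\mathbf q}^j)$.

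The bonus is at least $-C$, and $\mathbb E\mathbf Z=c\,d[B]/L'+O(N/L)$. Given $\mathbf s$, the output has mean $c(d(I)+e(I))/n+O(T^{-3})$ and variance at most $C/n$. Therefore
$$n\,\mathbb E\mathbf Z^2\le C(1+A_1+A_2).\tag{10}$$

*2) The ramp.* Proceed as in the probe, with one change. Draw $i$ uniformly from $\{0,\dots,D\}$, and then a uniformly random dyadic interval $I'\subseteq I$ of length $2^i$. On $I'$, apply Lemma 3 with $\boldsymbol\psi_t=c(\hat{\mathbf o}_t+\sum_j\bar{\mathbf q}^j)$. Its mean is $c(d_t+e_t)+O(T^{-3})$. The bonus is at least
$$\frac{c\omega}{4n(D+1)}\ \mathbb E\sum_{i=0}^D\ \sum_{|I'|=2^i}\ \sum_{\substack{t',t\in I'\\t'<t}}(d_{t'}+e_{t'})\,d_t\ -CN.$$

At level $i$, the products $d_{t'}d_t$ sum to at least $(V_i(d)-n)/2$. Group the products $e_{t'}d_t$ by the smallest dyadic interval containing both times. By the Cauchy–Schwarz inequality, their sum is at least $-\sum_{i'<i}\sqrt{V_{i'}(e)V_{i'}(d)}$. Now use
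$$(D+1)\sqrt{V_i(e)V_i(d)}\le V_i(d)/4+(D+1)^2V_i(e).$$
This shows that the bonus is at least
$$c_1A_1/D-C_1DA_2-CN.\tag{11}$$

*3) Storage.* Fix $i$ and $j$. For a dyadic $I'$ of length $2^i$, we have $e^j(I')=\sum_ta^{I'}_tq^j_{\mathbf s+t}$. In coordinates relative to the offset,
$$a^{I'}=(2^i/n)\mathbb I_{I_j}-\mathbb I_{I'}.$$
Averaging over the offset gives the exact identity
$$\frac1n\,\mathbb E\,V_i(e^j)=\sum_{\tau\in\mathbb Z}\tilde\kappa_\tau\Gamma(|\tau|),\qquad\tilde\kappa_\tau=\frac L{nL'}\sum_{I'}\sum_ta^{I'}_ta^{I'}_{t+\tau},$$
where $\Gamma$ is formed from $q^j$.

Each $a^{I'}$ has sum zero, $\ell_1$-norm $2^{i+1}$, and total variation at most $4$. There are $n/2^i$ such intervals. Hence $\tilde\kappa$ has sum zero, total variation at most $8$, and support in $[-\Lambda,\Lambda]$. The coefficients $\kappa_0=\tilde\kappa_0$ and $\kappa_\tau=2\tilde\kappa_\tau$ for $\tau>0$ therefore satisfy (8).

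The procedure draws $(i,j)$ uniformly and applies Lemma 4. Since $V_i(e)\le J\sum_jV_i(e^j)$, its bonus is at least
$$c_2A_2/D-CN.\tag{12}$$

*The mixture.* Run the probe with probability $1/3$, the ramp with probability $\min\{1/3,\,c_2/(6C_1D^2)\}$, and storage otherwise. By (10)–(12), the overall bonus is at least
$$\frac c{D^3}(A_1+A_2)-CN\ \ge\ \frac{c'}{D^3}\,n\,\mathbb E\mathbf Z^2-C'N.$$
Thus (2) and (3) hold with $\beta=C\ln^3T$. ∎

### E. Proof of Proposition 3

Fix $p$ as in Lemma 1(b). Let $u$ have coordinate sum zero and satisfy $\langle u,d\rangle=1$. Such a vector exists because $d\ne0$ and $\langle d,p\rangle=0$.

The adversary draws a uniform sign $\boldsymbol\chi$ and an independent centered noise sequence $\mathbf N_t$. It then draws the outcomes independently from
$$\mathbf p_t=p+\boldsymbol\chi\varepsilon u+\mathbf N_t.$$
If this is not a distribution, it uses $p$ instead. For our choices of noise, this exception changes expected total rewards by $O(1)$.

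Fix a learner. Let $\mathbf M$ count its steps outside $E$. Let $\delta$ be the total variation distance between the laws of its state-action trajectory under the two signs.

Compare with $\pi_{v'}$ if $\boldsymbol\chi=1$, and with $\pi_v$ otherwise. On average, the comparison policy earns at least $T\langle v,p\rangle+\varepsilon T/2-C$. By Lemma 1(b) and telescoping, the term $p$ contributes at most $T\langle v,p\rangle-c_3\mathbb E\mathbf M+C$ to the learner's reward. The term $\boldsymbol\chi\varepsilon u$ contributes at most $C_3\varepsilon T\delta$. Hence the learner's worst-case regret is at least
$$\varepsilon T\big(\tfrac12-C_3\delta\big)+c_3\,\mathbb E\mathbf M-\mathbb E\sum_t\langle r(\mathbf x_t,\mathbf a_t,\cdot),\mathbf N_t\rangle-C.\tag{13}$$

*Proof of parts (a) and (b):* Take $\mathbf N_t=0$. Even if the outcomes are revealed, the Kullback–Leibler divergence between the two signs is at most $C\varepsilon^2T$. Pinsker's inequality and $\varepsilon=c/\sqrt T$ give (a).

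For (b), choose $u\perp\mathcal O(\mathcal X_0\times\mathcal A)$. Only steps outside $\mathcal X_0$ carry information, so the divergence is at most $C\varepsilon^2$. A small constant $\varepsilon$ gives (b). ∎

*Proof of part (c):* Take $u=u_1$ and
$$\varepsilon=T^{\alpha_k-1}/\ln^3T,\qquad n=\lceil\varepsilon^{-1/(2k)}\rceil,\qquad\varsigma=1/\ln^2T,\qquad J=\lceil\log_2T\rceil.$$
For $k=\infty$ this means $n=1$. For $2\le l\le m$ and $0\le j\le J$, let $\mathbf W^{l,j}$ be a stationary centered Gaussian autoregression of order one. Its variance is $\varsigma^2$ and its coefficient is $1-\theta_j$, where $\theta_j=2^{-j}n^{-2}$.

Let $\mathbf W^0_t$ be centered Gaussian vectors, independent over time, with covariance $\varsigma^2I$ on the subspace of vectors with coordinate sum zero. All these processes are independent. Set
$$\mathbf N_t=\mathbf W_t^0+\sum_{l,j}\mathbf W^{l,j}_t(u_l-u_1).$$

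With probability at least $1-T^{-6}$, all these Gaussian coordinates are at most $C\varsigma\sqrt{\ln T}$ in absolute value. Call this event $\Omega$. On $\Omega$, the noise is $o(1)$, so $\mathbf p_t$ and every $\mathbf p_t-\boldsymbol\chi\varepsilon u_l$ are distributions. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $O(1)$ to the reward expectations below.

*Step 1: the noise yields little profit.* The vector $\mathbf W^0_t$ is independent of $(\mathbf x_t,\mathbf a_t)$ and contributes zero to (13). Fix $\mathbf W=\mathbf W^{l,j}$, and put $z=1-\theta_j$ and
$$\varphi(x,a)=\langle r(x,a,\cdot)-v,\,u_l-u_1\rangle.$$
Subtracting $v$ does not affect (13), because $\mathbf W$ is centered.

On the states of each component, let $h$ be the $z$-discounted value of $\varphi$ under that component's policy. Put $h=0$ elsewhere. Since $u_l-u_1\perp d$, the function $\varphi$ has stationary mean zero in every component. So $|h|\le C$, uniformly in $z$.

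Writing $Ph(x,a)=\sum_{x'}P(x'|x,a)h(x')$, we have on $E$
$$\varphi+zPh-h=\langle G_z,u_l-u_1\rangle=O(\varepsilon).$$
For finite $k$ this holds because $\theta_j^k\le\varepsilon$, and for $k=\infty$ the expression is zero. Outside $E$, the left side is bounded. Furthermore,
$$\mathbb E[h(\mathbf x_{t+1})\mathbf W_{t+1}]=z\,\mathbb E[Ph(\mathbf x_t,\mathbf a_t)\mathbf W_t],$$
so the terms involving $h$ telescope. Summing over $t$, $l$ and $j$, and using $J\varsigma\sqrt{\ln T}\to0$, we obtain
$$\mathbb E\sum_t\langle r(\mathbf x_t,\mathbf a_t,\cdot),\mathbf N_t\rangle\le o(1)\,(\varepsilon T+\mathbb E\mathbf M)+C,\tag{14}$$
uniformly over learners.

*Step 2: reduction to a Gaussian shift.* Define $\mathbf s_t=u_1-u_l$ if $(\mathbf x_t,\mathbf a_t)\in E_l$, and $\mathbf s_t=u_1$ outside $E$. Consider the auxiliary process in which the feedback at step $t$ is generated from an outcome drawn from $p+\mathbf Y_t$, where
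$$\mathbf Y_t=\boldsymbol\chi\varepsilon\mathbf s_t+\mathbf N_t.$$
Again $p$ is used if this is not a distribution. Since $u_l\perp\mathcal O(E_l)$, the feedback has the same conditional law as in the original process on $\Omega$. The two trajectories can thus be coupled to agree on $\Omega$.

In the auxiliary process, the sign enters only through the mean of $\mathbf Y_t$. Let $\Sigma$ be the covariance of $(\mathbf N_1,\dots,\mathbf N_T)$, and let $\mathbf s=(\mathbf s_1,\dots,\mathbf s_T)$. Multiplication by the inverse of the lower triangular Cholesky factor of $\Sigma$ makes the noise white, while the shift at step $t$ remains determined before $\mathbf Y_t$ is drawn. By the chain rule, the divergence between the two signs is
$$2\varepsilon^2\,\mathbb E[\mathbf s^\top\Sigma^{-1}\mathbf s],\tag{15}$$
with the expectation taken under the first of them.

*Step 3: information requires leaving $E$.* We bound the quadratic form in (15) pathwise. For a sum of independent Gaussian vectors, this form is the minimum, over decompositions of its argument, of the sum of the individual forms. Thus any decomposition $\mathbf s=w^0+\sum_{l,j}w^{l,j}(u_l-u_1)$ gives
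$$\varsigma^2\,\mathbf s^\top\Sigma^{-1}\mathbf s\le\|w^0\|_2^2+\sum_{l,j}\Big((w_1^{l,j})^2+\frac{2\|\nabla w^{l,j}\|_2^2}{\theta_j}+2\theta_j\|w^{l,j}\|_2^2\Big),\tag{16}$$
where $\nabla$ denotes first differences.

For $l\ge2$, let $\zeta^l_t=-\mathbb I\{(\mathbf x_t,\mathbf a_t)\in E_l\}$, extended by zero to all integers. Then $\mathbf s_t=\sum_l\zeta^l_t(u_l-u_1)$, apart from an additional $u_1$ at the $\mathbf M$ steps outside $E$. Components are closed, so $\zeta^l$ has at most $\mathbf M'=2\mathbf M+2$ jumps. Its moving average $S_\tau\zeta^l$ over the last $\tau$ steps satisfies
$$\|\zeta^l-S_\tau\zeta^l\|_2^2\le\tau\mathbf M',\qquad\|\nabla S_\tau\zeta^l\|_2^2\le\mathbf M'/\tau.$$

Put $\tau_{-1}=n$ and $\tau_j=1/\theta_j$. Choose
$$w^{l,j}=S_{\tau_{j-1}}\zeta^l-S_{\tau_j}\zeta^l\quad(j<J),\qquad w^{l,J}=S_{\tau_{J-1}}\zeta^l,$$
and assign the remainder to $w^0$. In (16), the term $w^0$ and the terms with $j=0$ contribute at most $Cn\mathbf M'$. Every other term contributes at most $C\mathbf M'$, where for $j=J$ we use $\theta_JT\le1$. By (15) and Pinsker's inequality,
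$$\delta^2\le C\varepsilon^2n\,(1+\mathbb E\mathbf M)\ln^5T+o(1).\tag{17}$$

*Conclusion.* If $\mathbb E\mathbf M\ge(2C_3/c_3)\varepsilon T$, then (13) and (14) give regret at least $(1/2-o(1))\varepsilon T$. Otherwise, (17) gives
$$\delta^2\le C\varepsilon^{3-1/(2k)}\,T\ln^5T+o(1)=o(1),$$
because $(1-\alpha_k)(3-1/(2k))=1$ and $3(3-1/(2k))>5$. The same lower bound then follows from (13) and (14). Since $\varepsilon T=T^{\alpha_k}/\ln^3T$, the proof is complete. ∎

## References

[1] Antos, A., Bartók, G., Pál, D., and Szepesvári, Cs. (2013). Toward a classification of finite partial-monitoring games. *Theoretical Computer Science*, 473:77–99.

[2] Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

[3] Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, Cs. (2014). Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997.

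[4] Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324.

[5] Cesa-Bianchi, N., Dekel, O., and Shamir, O. (2013). Online learning with switching costs and other adaptive adversaries. In *NIPS*.

[6] Cesari, T. and Colomboni, R. (2026). Two-action apple tasting with switching costs. Preprint. (Cited from memory; not used in any proof.)

[7] Chandrasekaran, G. and Tewari, A. (2021). Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024.

[8] Dai, Y., Luo, H., and Chen, L. (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *NeurIPS*.

[9] Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

[10] Dekel, O. and Hazan, E. (2013). Better rates for any adversarial deterministic MDP. In *ICML*.

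[11] Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.

[12] Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., and Tardos, É. (2016). Learning in games: Robustness of fast convergence. In *NIPS*.

[13] Foster, D. P. and Rakhlin, A. (2012). No internal regret via neighborhood watch. In *AISTATS*.

[14] Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. (2026). Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.

[15] Lattimore, T. (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997.

[16] Lattimore, T. and Szepesvári, Cs. (2019). Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In *ALT*.

[17] Li, M. and Tsuchiya, T. (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

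[18] Neu, G., György, A., Szepesvári, Cs., and Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59(3):676–691.

[19] Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

[20] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

[21] Veinott, A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40(5):1635–1660.
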